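# The Price of Relabeling Symmetry in QUBO Formulations of Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly regular graphs (SRGs) on $N$ vertices are the ground states of a quadratic unconstrained binary optimization (QUBO) problem that has $\Theta(N^3)$ auxiliary variables and treats all vertices alike. Without auxiliary variables such symmetry is free, since a quadratic can be averaged over the relabelings. We prove that with auxiliary variables it costs a power of $N$. For an infinite family of SRG parameters, every exact formulation invariant under relabeling needs $\Omega(N^{5/2}/\log N)$ auxiliary variables, whatever its real coefficients, while $O(N^{2.372})$ suffice without symmetry. We also show that any QUBO on graphs can be symmetrized with $O(N^3/\log N)$ additional variables, and that this is optimal: for all parameters, the smallest invariant quadratization of the quartic SRG penalty has $\Theta(N^3/\log N)$ auxiliary variables. More generally, keeping $s\ge N^{0.7}$ vertices interchangeable in such a quadratization takes $\Theta(Ns^2/\log s)$.

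## I. Introduction

Most questions about graphs do not depend on the names of the vertices, and the optimization models written for them usually inherit this symmetry. Strong regularity is an example. A graph is an SRG with parameters $(N,k,\lambda,\mu)$ when its adjacency matrix satisfies

$$A^2=(\lambda-\mu)A+(k-\mu)I+\mu J, \tag{1}$$

where $J$ is the all-ones matrix.

Osorio, Andagana, González, Czartowski and Goyeneche [1] recently studied Eq. (1) as a QUBO. They proved that, outside degenerate cases, no quadratic in the edge variables has exactly the SRGs as its minimizers. Their proof averages a candidate over all relabelings, which shows that a formulation without auxiliary variables may as well be symmetric. They then used Rosenberg's method [2] to give an exact formulation with $(N-2)\binom N2$ auxiliary variables. That formulation is also symmetric.

Is symmetry still free once auxiliary variables are present? We show that it is not. For the SRG parameters associated with regular Hadamard matrices, symmetric formulations need $\Omega(N^{5/2}/\log N)$ auxiliary variables, whereas fast matrix multiplication gives asymmetric ones with $O(N^{2.372})$. We also find a substitute for the averaging argument. It takes a minimum over relabelings in place of their average, and uses $O(N^3/\log N)$ extra variables. The quartic penalty of Ref. [1] is a worst case for this procedure. The quadratization given there is therefore within a factor $\Theta(\log N)$ of the best symmetric one, although it is polynomially larger than the best one overall.

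The question has a precedent in linear programming. Yannakakis [3] proved lower bounds for symmetric extended formulations, and Kaibel, Pashkovich and Theis [4] showed that asymmetric ones can be superpolynomially smaller. We take our notion of symmetry and the use of small-index subgroups from that work. Its lower bounds rely on convexity and do not carry over to binary variables. For QUBO, auxiliary variables have been counted for generic functions [5] and for functions of the Hamming weight [6]. The closest method is that of Friedl, Gegő, Kabódi and Nemkin [7], who bound the size of permutation penalties by recombining ground states. Their argument and ours are both forms of the fooling-set method [8]. To our knowledge, neither a separation between symmetric and general QUBO formulations of this kind nor an optimal symmetrization was previously known.

Section II proves the lower bound for SRGs. Section III shows how to break the symmetry and how to restore it. Section IV gives matching bounds, and Sec. V discusses what remains open. The Appendix contains the group-theoretic part of the proof.

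## II. Invariant formulations of the SRG problem are large

### A. Formulations and their symmetry

A graph on a set $V$ of $N$ vertices is a vector $x$ of binary edge variables $x_{i,j}=x_{j,i}$. We write $c_{i,j}=\sum_{\ell\ne i,j}x_{i,\ell}x_{j,\ell}$ for the number of common neighbors. The quartic penalty of Ref. [1] is

$$H=w_1\sum_i\Big(\sum_{j\neq i}x_{i,j}-k\Big)^2+w_2\sum_{i<j}\big(c_{i,j}-\mu-(\lambda-\mu)x_{i,j}\big)^2, \tag{2}$$

with $w_1,w_2>0$. Its zeros form the set $S$ of labeled SRGs with the given parameters.

A QUBO with $m$ auxiliary variables is a real polynomial $Q(x,y)$ of degree at most two, where $y\in\{0,1\}^m$. We place no restriction on the size or precision of its coefficients. Set

$$f_Q(x)=\min_y Q(x,y),$$

and let $\mathcal M(f_Q)$ be the set of global minimizers of $f_Q$. We call $Q$ an *exact formulation* if $\mathcal M(f_Q)=S$, and a *quadratization of $H$* if $f_Q=H$. When $S\neq\emptyset$, every quadratization of $H$ is exact.

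For $C\subseteq V$, we call $Q$ *$C$-invariant* if every permutation $\pi$ of $C$ has a companion permutation $\rho$ of the auxiliary variables such that

$$Q(\pi\cdot x,\rho\cdot y)=Q(x,y)\quad\text{for all }x,y.$$

Here $\pi$ fixes the vertices outside $C$. The map $\pi\mapsto\rho$ need not be a group action. We put $s=|C|$ and say *invariant* when $C=V$. The Hamiltonian of Ref. [1] is invariant, and it is a quadratization of $H$ when its Rosenberg weight is large enough. All logarithms are to base two.

### B. An exchange argument

Let $\mathcal P$ be a set of vertex pairs. Given two graphs $x$ and $x'$, let $\tilde x$ and $\tilde x'$ be the graphs obtained by exchanging their entries on $\mathcal P$. A family $\mathcal F$ of graphs is *fooling for $\mathcal P$* if all distinct $x,x'\in\mathcal F$ satisfy

$$f_Q(\tilde x)+f_Q(\tilde x')>f_Q(x)+f_Q(x'). \tag{3}$$

All our lower bounds come from the next lemma, whose proof is in the Appendix.

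**Lemma 1.** *Let $N\ge12$, let $Q$ be $C$-invariant, and let $T\subseteq C$ have size $u\ge1+3\log N$.*

*(a) If $\mathcal F$ is fooling for the pairs contained in $T$, then*

$$m\ge\binom s2\left(\frac{\log|\mathcal F|}{6u\log u}-1\right).$$

*(b) If $\mathcal F$ is fooling for the pairs that meet $T$, then*

$$m\ge\frac{u\log|\mathcal F|}{\log(u+1)}-\binom N2 .$$

The reason is that symmetry forces the variables attached to $T$ to interact with the others through a short list of unweighted sums. Two configurations with equal sums can exchange these variables without changing their total energy. The sums must therefore distinguish all members of $\mathcal F$.

### C. Application to strongly regular graphs

By Eq. (1), the eigenvalues of an SRG on $\mathbf 1^\perp$ are roots of $z^2-(\lambda-\mu)z-(k-\mu)$. Let $\theta$ be the smaller of the absolute values of the two roots.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\mathcal M(f_Q)\subseteq S$ and $u<2\theta$. If every graph on $T$ is induced by some member of $\mathcal M(f_Q)$, then*

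$$m\ge\binom s2\left(\frac{u-1}{12\log u}-1\right). \tag{4}$$

*Proof.* We first show that two distinct members $A,A'$ of $S$ cannot differ only inside $T$. Suppose they do, and put $\Delta=A'-A$. Since $A'^2-A^2=A\Delta+\Delta A'$, Eq. (1) gives

$$A\Delta=\Delta\big((\lambda-\mu)I-A'\big).$$

The column space of $\Delta$ is thus a nonzero $A$-invariant subspace, so it contains a unit eigenvector $v$ of $A$. This vector is supported on $T$. It is orthogonal to $\mathbf 1$, because both graphs are $k$-regular. All entries of $A-J/2$ equal $\pm1/2$, and hence

$$\theta\le|v^{\mathsf T}(A-J/2)v|\le\tfrac12\|v\|_1^2\le u/2,$$

a contradiction.

For each graph on $T$, choose one member of $\mathcal M(f_Q)$ that induces it, and let $\mathcal F$ be the resulting family. Exchanging the entries inside $T$ between two members changes each of them, and only inside $T$. Neither result lies in $S$, so neither minimizes $f_Q$, and Eq. (3) holds. Lemma 1(a) with $\log|\mathcal F|=\binom u2$ gives Eq. (4). ∎

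**Theorem 1.** *Let $n\geq4$ be the order of a Hadamard matrix, and let*

$$(N,k,\lambda,\mu)=\Big(n^2,\ \frac{n(n-1)}2,\ \frac{n(n-2)}4,\ \frac{n(n-2)}4\Big). \tag{5}$$

*Every invariant exact formulation for these parameters has $\Omega(N^{5/2}/\log N)$ auxiliary variables.*

The family starts at $(16,6,2,2)$ and includes every larger $N$ that is a power of four. The proof uses a construction of the type due to Wallis and Fon-Der-Flaass [9, 10]. It is known that such constructions contain arbitrary induced subgraphs [10, 11], and we include the short verification.

*Proof.* Write the Hadamard matrix as $(h_j(a))_{a,j\in\mathbb Z_n}$, normalized so that $h_0(a)=h_j(0)=1$. Let $\sigma$ be any symmetric $n\times n$ matrix with entries $\pm1$ and diagonal $1$. On the vertex set $\mathbb Z_n^2$ define the symmetric matrix

$$W_{(i,a),(j,b)}=\sigma_{i,j}\,h_{j-i}(a)\,h_{i-j}(b).$$

Its diagonal entries are $1$. Its row sums are $n$, since the sum over $b$ vanishes unless $j=i$.

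In the entry of $W^2$ indexed by $(i,a)$ and $(i',a')$, the sum over the middle index $b$ vanishes unless $i=i'$. In that case the entry is $n\sum_jh_{j-i}(a)h_{j-i}(a')=n^2\delta_{a,a'}$. Thus $W^2=NI$, and $A=(J-W)/2$ is an adjacency matrix with

$$A^2=\frac N4 I+\frac{N-2n}4J .$$

This is Eq. (1) for the parameters (5), and $\theta=n/2$.

The vertices $(i,0)$ and $(j,0)$ are adjacent exactly when $\sigma_{i,j}=-1$. Every graph on $n$ vertices is therefore an induced subgraph of a member of $S$. Since $S$ is closed under relabeling, Lemma 2 applies for large $n$ with $s=N$ and $u=n-1$. ∎

In their experiments, Osorio et al. reduce the symmetry by fixing entries in three rows of $A$. Their prescription for general $\lambda$ makes the following choices:

- the neighbors of $0$ are $1,\dots,k$;
- the neighbors of $1$ with labels above $k$ are $k+1,\dots,2k-\lambda-1$;
- vertex $k+1$ is adjacent to $1,\dots,\mu$.

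The labels in $C_0=\{2k-\lambda,\dots,N-1\}$ remain interchangeable, and this is enough for the obstruction to persist.

**Corollary 1.** *For the parameters (5), consider a $C_0$-invariant QUBO in the unfixed edge variables whose minimizing graphs are exactly the valid completions. It has $\Omega(N^{5/2}/\log N)$ auxiliary variables.*

*Proof.* Restore the fixed entries as variables, pinned to their values by linear terms of equal weight. This preserves $C_0$-invariance. Note that $|C_0|=(N+2n)/4$.

Take $T\subseteq C_0$ of size $n-3$, and any graph on $T$. Its disjoint union with the path on $0,1,k+1$ has $n$ vertices, so it is an induced subgraph of an SRG with parameters (5). Label the other vertices of that SRG as follows. The common neighbors of $0$ and $k+1$ fill the labels $1,\dots,\mu$. The remaining neighbors of $0$ fill $\mu+1,\dots,k$, and the remaining neighbors of $1$, apart from $0$, fill $k+1,\dots,2k-\lambda-1$. The common non-neighbors of $0$ and $1$, which include $T$, fill $C_0$. This is a valid completion, so Lemma 2 applies with $s>N/4$ and $u=n-3$. ∎

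## III. Breaking and restoring the symmetry

### A. A smaller formulation without symmetry

The upper bound in the separation combines two standard tools, fast matrix multiplication and the encoding of logic gates by penalties. Rosenberg's polynomial [2]

$$R(a,b,y)=ab-2ay-2by+3y$$

vanishes on binary inputs with $y=ab$, and is at least $1$ on all other binary inputs.

**Theorem 2.** *For all parameters and weights, $H$ has a quadratization with $O(N^{2.372})$ auxiliary variables.*

*Proof.* The exponent of matrix multiplication over $\mathbb Q$ is less than $2.372$ [12]. Hence some fixed bilinear algorithm multiplies $b\times b$ matrices with $r$ products, where $\log_br<2.372$. After clearing denominators, it computes $\delta$ times the product using integer coefficients, for some positive integer $\delta$.

Apply it recursively to depth $\ell=\lceil\log_bN\rceil$. This computes $\delta^\ell A^2$ in $O(\ell r^\ell)$ operations on integers of $O(\log N)$ bits. A circuit of $O(r^\ell\log^3N)=O(N^{2.372})$ NAND gates therefore outputs the binary digits of every $\delta^\ell c_{i,j}$.

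Give each gate an auxiliary variable $y$ and the penalty $M R(a,a',1-y)$, where $a,a'$ are its inputs and $M>\max H$. Add Eq. (2), with each $c_{i,j}$ replaced by the corresponding linear form in the output bits. The total is quadratic. It equals $H(x)$ when all gates are correct, and is at least $M$ otherwise. ∎

Since $2.372<5/2$, Theorems 1 and 2 separate invariant from general formulations of the SRG problem by a power of $N$. A recent preprint announcing the exponent $9/4$ [13] would widen the gap, but we do not use it.

### B. Symmetrization by coin weighing

To restore symmetry, we let the auxiliary variables choose a labeling and store a relabeled copy of the graph. An asymmetric QUBO can then act on the copy. Checking the copy entry by entry would take order $N^3$ products. We save a logarithm with a theorem of Lindström [14] and of Cantor and Mills [15]: there is a $d\times s$ matrix $D$ of zeros and ones, with $d=O(s/\log s)$, such that $z\mapsto Dz$ is injective on $\{0,1\}^s$.

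**Theorem 3.** *Let $Q$ be any QUBO with $m$ auxiliary variables, and let $C\subseteq V$ have size $s\ge2$. There is a $C$-invariant QUBO $Q'$ with $m+O(Ns^2/\log s)$ auxiliary variables such that*

$$f_{Q'}(x)=\min_{\pi\in\mathrm{Sym}(C)}f_Q(\pi\cdot x). \tag{6}$$

*In particular, if $Q$ is exact or is a quadratization of $H$, then so is $Q'$.*

*Proof.* Index the columns of $D$ by $C$. In what follows, relabelings move the indices $i,j\in C$. They do not move the indices $p\in C$, $v\in V$ and $a\in\{1,\dots,d\}$, which name storage positions. Introduce binary variables $\Pi_{i,p}$, $\eta_{i,a}$, $z_{i,j,a}$ for $i\ne j$, $r_{i,v}$, $z'_{i,v,a}$ and $X_{p,v}$, subject to

$$\sum_p\Pi_{i,p}=1,\qquad\sum_i\Pi_{i,p}=1,\qquad\eta_{i,a}=\sum_pD_{a,p}\Pi_{i,p}, \tag{7}$$

$$z_{i,j,a}=x_{i,j}\eta_{j,a},\qquad\sum_pD_{a,p}r_{i,p}=\sum_{j\ne i}z_{i,j,a},\qquad r_{i,v}=x_{i,v}\ \ (v\notin C), \tag{8}$$

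$$z'_{i,v,a}=r_{i,v}\eta_{i,a},\qquad\sum_pD_{a,p}X_{p,v}=\sum_iz'_{i,v,a}. \tag{9}$$

There are $O(Nsd)$ new variables.

Equation (7) says that $\Pi$ is the matrix of a permutation $\pi$ of $C$, and that $\eta_{i,a}=D_{a,\pi(i)}$. Given $x$ and $\pi$, Eq. (8) is solved by $r_{i,\pi(v)}=x_{i,v}$ for all $v\in V$, with the convention $x_{i,i}=0$. The injectivity of $D$ makes this the only solution. For the same reason, Eq. (9) has the unique solution $X_{\pi(i),v}=r_{i,v}$. Thus $X_{\pi(i),\pi(v)}=x_{i,v}$.

Let $\hat x$ have the entry $X_{p,v}$ on each pair $\{p,v\}$ meeting $C$, taking $p<v$ if both lie in $C$, and let it agree with $x$ elsewhere. Under the constraints, $\hat x$ is $x$ relabeled by $\pi$.

Let $H_{\rm copy}$ be the sum of the squared residuals of the linear constraints and the Rosenberg penalties of the product constraints. Define

$$Q'=Q(\hat x,y)+MH_{\rm copy},\qquad M>\max Q-\min Q .$$

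For each $x$, every minimizing assignment satisfies all the constraints, which proves Eq. (6). A relabeling of $C$ permutes the terms of $H_{\rm copy}$ and moves no variable of $Q(\hat x,y)$. Hence $Q'$ is $C$-invariant. ∎

## IV. Matching bounds

### A. The quartic penalty

The overhead in Theorem 3 cannot be improved, and the SRG penalty itself attains it.

**Theorem 4.** *Let $N^{0.7}\le s\le N$. For all $k,\lambda,\mu$ and all $w_1,w_2>0$, the least number of auxiliary variables in a $C$-invariant quadratization of $H$ is $\Theta(Ns^2/\log s)$, with absolute implied constants. For invariant quadratizations it is $\Theta(N^3/\log N)$.*

*Proof.* The upper bound follows from Theorems 2 and 3, because $Ns^2\ge N^{2.4}$.

For the lower bound, take $T\subseteq C$ of size $u=\min\{s,\lfloor N/4\rfloor\}$. Choose disjoint sets $U\supseteq T$ and $U'$, each of size $\lfloor N/2\rfloor$, and a bijection $i\mapsto i'$ between them. For graphs $a,b$ on $U$, let $x(a,b)$ consist of $a$, the copy of $b$ on $U'$, and the matching edges $\{i,i'\}$.

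Consider Eq. (2) at $x(a,b)$. The only terms depending on both $a$ and $b$ belong to the pairs $\{i,j'\}$ with $i\ne j$. Such a pair is non-adjacent. Its only possible common neighbors are $j$ and $i'$, so $c_{i,j'}=a_{i,j}+b_{i,j}$. Therefore

$$H(x(a,b))=H_1(a)+H_2(b)+4w_2\sum_{i<j}a_{i,j}b_{i,j} \tag{10}$$

for some functions $H_1$ and $H_2$.

Let $\mathcal F$ consist of the graphs $x(a,\bar a)$, where all edges of $a$ join $T$ to $U\setminus T$ and $\bar a$ is the complement of $a$ on $U$. For two members given by $a\neq a^*$, exchanging the pairs that meet $T$ produces $x(a^*,\bar a)$ and $x(a,\overline{a^*})$. By Eq. (10), the sum of the two values of $H$ rises by $4w_2$ times the Hamming distance between $a$ and $a^*$.

So $\mathcal F$ is fooling, and $\log|\mathcal F|\ge u\lfloor N/4\rfloor$. For large $N$, Lemma 1(b) gives

$$m\ge\frac{u^2\lfloor N/4\rfloor}{\log(u+1)}-\binom N2=\Omega\Big(\frac{Ns^2}{\log s}\Big). \qquad ∎$$

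The full cost can also arise when only the ground states are prescribed. The condition $\lambda=0$, taken alone, is an example.

**Corollary 2.** *Consider QUBOs whose minimizing graphs are exactly the triangle-free graphs on $V$. One of them has $O(N^{2.372})$ auxiliary variables, while the smallest invariant one has $\Theta(N^3/\log N)$.*

*Proof.* For the upper bounds, apply the proof of Theorem 2 to $\sum_{i<j}x_{i,j}c_{i,j}$, and then apply Theorem 3.

For the lower bound, take disjoint sets $T,T',U$ of size $u=\lfloor N/3\rfloor$ and match $T$ with $T'$. For each matching edge and each vertex of $U$, join that vertex to exactly one end of the edge. This gives $2^{u^2}$ triangle-free graphs. Exchanging the pairs that meet $T$ between two of them creates a triangle in at least one. Lemma 1(b) now applies. ∎

### B. Graphs of nets

For some SRG parameters, Lemma 2 is sharp up to a logarithm. A *net* of order $n$ with $g$ classes consists of $g$ partitions of $n^2$ points into lines of size $n$, such that two points share at most one line. Its collinearity graph is an SRG with parameters

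$$\big(n^2,\ g(n-1),\ n-2+(g-1)(g-2),\ g(g-1)\big) \tag{11}$$

and nontrivial eigenvalues $n-g$ and $-g$. Put $q=g-1$. Bruck [16] proved that every SRG with these parameters comes from a net when $n>\frac12q^4+q^3+q^2+\frac32q$.

**Theorem 5.** *Fix an integer $e\ge4$. Let $q$ be a sufficiently large prime power, $n=q^e$ and $g=q+1$. The least number of auxiliary variables in an invariant exact formulation for the parameters (11) lies between $\Omega(gN^2/\log g)$ and $2gN^2$. It is therefore $N^{2+1/(2e)+o(1)}$.*

*Proof.* For the upper bound, introduce binary variables $P^\alpha_{i,\ell}$ for $0\le\ell<n$ and $y^\alpha_{i,j}$ for ordered pairs $i\ne j$, where $\alpha$ runs over the $g$ classes. There are at most $2gN^2$ of them. Write $\ell_\alpha(i)=\sum_\ell\ell P^\alpha_{i,\ell}$, and sum the squared residuals of the linear system

$$\sum_\ell P^\alpha_{i,\ell}=1,\qquad\sum_iP^\alpha_{i,\ell}=n,$$

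$$\sum_{j\neq i}y^\alpha_{i,j}=n\,\ell_\alpha(i),\qquad\sum_{j\ne i}y^\alpha_{j,i}=n\big(n-1-\ell_\alpha(i)\big),$$

$$x_{i,j}=\sum_\alpha\big(1-y^\alpha_{i,j}-y^\alpha_{j,i}\big).$$

The resulting QUBO is invariant. The first line says that each $\ell_\alpha$ partitions $V$ into $n$ parts of size $n$.

The indicator of $\ell_\alpha(i)>\ell_\alpha(j)$ solves the second line. It is the only solution, because it uniquely maximizes $\sum_{i\ne j}y^\alpha_{i,j}(\ell_\alpha(i)-\ell_\alpha(j)-\frac12)$, a quantity determined by the row and column sums.

The third line then says that $i$ and $j$ share exactly $x_{i,j}$ parts. The system is thus solvable precisely for graphs of nets. By Bruck's theorem, these graphs make up $S$.

For the lower bound, let $F\supseteq\mathbb F_q$ be the field of order $n/q$. Put $L_\alpha(v_1,v_2)=v_2-\alpha v_1$ for $\alpha\in\mathbb F_q$, and $L_\infty(v_1,v_2)=v_1$. On the points $(p,z)\in\mathbb F_q^2\times F^2$, let the lines of class $\alpha$ be the level sets of

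$$\big(L_\alpha(p),\ L_\alpha(z)+\sigma_{p,\alpha}\big),$$

where the shifts $\sigma_{p,\alpha}\in F$ are arbitrary. The values in any two classes determine first $p$ and then $z$, so this is a net.

Consider the $q$ points $(p_\beta,0)$, where $p_\beta=(\beta,\beta^2)$ and $\beta\in\mathbb F_q$. The points indexed by $\beta\neq\gamma$ can share a line only in the class $\beta+\gamma$. They do so exactly when $\sigma_{p_\beta,\beta+\gamma}=\sigma_{p_\gamma,\beta+\gamma}$. Different pairs involve disjoint shifts, so every graph on these points occurs. Since $\theta=g$ and $q\ge1+3\log N$ for large $q$, Lemma 2 applies with $s=N$ and $u=q$. ∎

## V. Discussion and Conclusions

The averaging argument of Ref. [1] shows that symmetry costs nothing when $m=0$. With auxiliary variables, the worst-case additive cost is $\Theta(N^3/\log N)$, and the quartic SRG penalty attains it. For the parameters (5), even a formulation that only has the right ground states must distinguish between vertices in order to reach an exponent below $5/2$. The canonical fixing of three rows does not distinguish between them enough.

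The cost is specific to two-body interactions. If cubic terms are allowed and $C=V$, then Eqs. (8) and (9) can be replaced by the penalty

$$\sum_{i,j,p}\Pi_{j,p}(x_{i,j}-r_{i,p})^2+\sum_{i,p,v}\Pi_{i,p}(r_{i,v}-X_{p,v})^2 .$$

Symmetrization then takes only $3N^2$ additional variables.

Our separation is asymptotic. Fast matrix multiplication has large constants, and we do not claim a smaller QUBO for instances such as Conway's $99$-graph.

For exact invariant formulations with the parameters (5), a gap remains between $N^{5/2}/\log N$ and $N^3/\log N$. A fooling family of ground states in Lemma 1(a) has $\log|\mathcal F|\le\min\{u^2,\log|S|\}$. Raising the exponent $5/2$ by this route would therefore require parameter sets with $2^{N^{1+\varepsilon}}$ strongly regular graphs, for some fixed $\varepsilon>0$.

## Appendix: Proof of Lemma 1

### 1. Two results on permutation groups

*Small index* [17, Theorem 5.2A, case $r=3$]. If $|C|=s\ge12$, every subgroup of $\mathrm{Alt}(C)$ of index less than $\binom s3$ contains $\mathrm{Alt}(C\setminus E)$ for some set $E$ with $|E|\le2$.

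*Unaffected stabilizers* (Babai [18, Theorem 1.3.1(a)]). Let $G\le\mathrm{Sym}(\Omega)$, and let $\varphi:G\to\mathrm{Alt}(B)$ be a surjective homomorphism, where $|B|>\max\{8,2+\log|\Omega|\}$. Call $v\in\Omega$ unaffected if $\varphi$ maps its stabilizer $G_v$ onto $\mathrm{Alt}(B)$. Then the subgroup fixing all unaffected points simultaneously is also mapped onto $\mathrm{Alt}(B)$.

### 2. The symmetry group of the QUBO

Distinct members of a fooling family differ on $\mathcal P$, so $\log|\mathcal F|\le|\mathcal P|$. The hypotheses also give $u\ge12$. It follows that the bound claimed in (a) is at most $\binom s3$, and the bound claimed in (b) is at most $\binom N3$. We may therefore assume $m<\binom s3$ in (a) and $m<\binom N3$ in (b).

Let $\Omega$ be the set of all edge and auxiliary variables. In both cases $|\Omega|<\binom{N+1}3<N^3/4$, and so

$$u-1>\max\{8,\,2+\log|\Omega|\}. \tag{12}$$

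Write $Q$ in multilinear form, with $Q_{vw}$ the coefficient of $vw$. Let $\Gamma$ be the group of permutations of $\Omega$ that preserve $Q$ and act on the edge variables as a relabeling of $C$. Its elements preserve the coefficients $Q_{vw}$. By $C$-invariance, the natural homomorphism $\varphi:\Gamma\to\mathrm{Sym}(C)$ is onto.

For $B\subseteq C$ with $|B|\ge u-1$, call a variable $v$ *$B$-unaffected* if $\varphi(\Gamma_v)\supseteq\mathrm{Alt}(B)$. By Eq. (12), Babai's theorem applies to $G=\varphi^{-1}(\mathrm{Alt}(B))$. It gives a subgroup $K_B\le\Gamma$ that fixes every $B$-unaffected variable and satisfies $\varphi(K_B)=\mathrm{Alt}(B)$.

### 3. Counting by sums

Let $\mathcal I\subseteq\Omega$ be a set whose edge variables are exactly those indexed by $\mathcal P$. For $v\notin\mathcal I$, put $\Lambda_v=\sum_{w\in\mathcal I}Q_{vw}w$. Suppose that $\mathcal Z$ is a collection of subsets of $\mathcal I$ such that every $\Lambda_v$ is a linear combination of the sums $\sum_{w\in Z}w$ with $Z\in\mathcal Z$. We claim that

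$$\log|\mathcal F|\le\sum_{Z\in\mathcal Z}\log(|Z|+1). \tag{13}$$

Extend each $x\in\mathcal F$ by auxiliary values attaining $f_Q(x)$. If Eq. (13) fails, two of these assignments agree on all the sums, and hence on every $\Lambda_v$. Now

$$Q=Q_{\rm in}+Q_{\rm out}+\sum_{v\notin\mathcal I}v\Lambda_v,$$

where $Q_{\rm in}$ depends only on $\mathcal I$ and $Q_{\rm out}$ only on its complement. Exchanging the values on $\mathcal I$ between the two assignments therefore preserves the sum of their energies. The new assignments have graphs $\tilde x$ and $\tilde x'$, so

$$f_Q(\tilde x)+f_Q(\tilde x')\le f_Q(x)+f_Q(x').$$

This contradicts Eq. (3) and proves the claim.

### 4. Part (a)

Every orbit of $\Gamma$ on $\Omega$ has size at most $\max\{m,\binom s2\}<\binom s3$. Hence $\varphi(\Gamma_v)\cap\mathrm{Alt}(C)$ has index less than $\binom s3$ in $\mathrm{Alt}(C)$. By the small-index theorem, $\varphi(\Gamma_v)\supseteq\mathrm{Alt}(C\setminus E)$ for some $E\subseteq C$ with $|E|\le2$.

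The alternating groups on two overlapping sets of size at least three generate the alternating group on their union. The sets $E$ with this property are thus closed under intersection, and we call the smallest one the *support* of $v$. For $\gamma\in\Gamma$, the support of $\gamma v$ is the image under $\varphi(\gamma)$ of the support of $v$. The support of $x_{i,j}$ is $\{i,j\}\cap C$.

Every pair in $C$ is consequently the support of the same number $t$ of variables, exactly one of which is an edge variable. Thus

$$m\ge(t-1)\binom s2,$$

and it suffices to prove $\log|\mathcal F|\le6tu\log u$. This is immediate if $t\ge u$, so assume $t<u$.

Let $\mathcal I$ consist of the variables whose support is a pair contained in $T$. Then $|\mathcal I|+1=t\binom u2+1\le u^3$.

For $i\in T$, the group $K_{T\setminus\{i\}}$ preserves $\mathcal I$. It has two orbits on the pairs in $T$, namely those that contain $i$ and those that do not. Each of its orbits on $\mathcal I$ includes a variable supported on one of two representative pairs, so it has at most $2t$ orbits on $\mathcal I$. Let $\mathcal Z$ collect these orbits for all $i\in T$. Then $|\mathcal Z|\le2tu$.

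If $v\notin\mathcal I$, its support meets $T$ in at most one point. So $v$ is $(T\setminus\{i\})$-unaffected for some $i\in T$, and is fixed by $K_{T\setminus\{i\}}$. The coefficient $Q_{vw}$ is then constant as $w$ runs over any orbit of that group. Equation (13) applies and gives $\log|\mathcal F|\le2tu\cdot3\log u$, as required.

### 5. Part (b)

Let $\mathcal I$ consist of the variables that are not $T$-unaffected. An edge variable lies in $\mathcal I$ exactly when its pair meets $T$. The group $K_T$ fixes every variable outside $\mathcal I$, so Eq. (13) holds with $\mathcal Z$ the set of orbits of $K_T$ on $\mathcal I$.

For $w\in\mathcal I$, the stabilizer of $w$ in $K_T$ is mapped by $\varphi$ to a proper subgroup of $\mathrm{Alt}(T)$. Such a subgroup has index at least $u$, so every orbit in $\mathcal Z$ has at least $u$ elements. Since $\log(z+1)/z$ is decreasing in $z$,

$$\log|\mathcal F|\le|\mathcal I|\,\frac{\log(u+1)}u\le\left(m+\binom N2\right)\frac{\log(u+1)}u .$$

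This is the bound in (b). ∎

## References

1. D. Osorio, P. Andagana, V. González, J. Czartowski and D. Goyeneche, Strongly regular graph construction via quadratic binary optimization, arXiv:2610.30142 (2026).
2. I. G. Rosenberg, Reduction of bivalent maximization to the quadratic case, Cahiers Centre Études Rech. Opér. **17**, 71 (1975).
3. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. Syst. Sci. **43**, 441 (1991).
4. V. Kaibel, K. Pashkovich and D. O. Theis, Symmetry matters for sizes of extended formulations, SIAM J. Discrete Math. **26**, 1361 (2012).
5. M. Anthony, E. Boros, Y. Crama and A. Gruber, Quadratic reformulations of nonlinear binary optimization problems, Math. Program. **162**, 115 (2017).
6. E. Boros, Y. Crama and E. Rodríguez-Heck, Compact quadratizations for pseudo-Boolean functions, J. Comb. Optim. **39**, 687 (2020).
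7. K. Friedl, L. Gegő, L. Kabódi and V. Nemkin, Succinct QUBO formulations for permutation problems by sorting networks, arXiv:2603.07579 (2026).
8. E. Kushilevitz and N. Nisan, *Communication Complexity* (Cambridge University Press, 1997).
9. W. D. Wallis, Construction of strongly regular graphs using affine designs, Bull. Austral. Math. Soc. **4**, 41 (1971).
10. D. G. Fon-Der-Flaass, New prolific constructions of strongly regular graphs, Adv. Geom. **2**, 301 (2002).
11. P. J. Cameron, Random strongly regular graphs?, Discrete Math. **273**, 103 (2003).
12. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, in *Proc. SODA* (2025).
13. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).
14. B. Lindström, On a combinatorial problem in number theory, Canad. Math. Bull. **8**, 477 (1965).
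15. D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, Canad. J. Math. **18**, 42 (1966).
16. R. H. Bruck, Finite nets II: uniqueness and imbedding, Pacific J. Math. **13**, 421 (1963).
17. J. D. Dixon and B. Mortimer, *Permutation Groups* (Springer, 1996).
18. L. Babai, Graph isomorphism in quasipolynomial time, arXiv:1512.03547v2; extended abstract in *Proc. STOC* (2016).
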